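# Complex Multiplier Weighting with Arbitrarily Clustered Data in Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Units in an observational study often belong to several overlapping clusters, each with its own unmeasured confounder. We propose a weighting method that needs no sufficient statistic for the confounders, no outcome model and no particular arrangement of the clusters. The treatment model is refitted with independent complex multipliers whose first moment is one and whose higher moments all vanish. Let $h$ be the largest leverage of the design formed by the covariates and cluster indicators. The estimated average treatment effect has bias $O(e^{-c/h})$ and mean squared error $O(n^{-1}+e^{-c/h})$. These bounds hold in finite samples, for every fixed design and every analytic link with positive derivative, and they cover multi-valued and time-varying treatments. Over designs with leverage at most $h$, no estimator does better except in the constants. The threshold for root-$n$ inference is therefore $h\asymp 1/\log n$, and below it we obtain asymptotically valid confidence intervals.

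## 1 Introduction

Pupils share schools and also neighborhoods. Patients share hospitals and also referring physicians. Each group can carry an unmeasured variable that affects both treatment and outcome, and that is related to the covariates in an unknown way. Giving each group its own parameter in the propensity score avoids assumptions on these relationships. When the groups are small, however, the fitted weights are biased, and adding more groups does not help (Neyman and Scott, 1948; Li et al., 2013).

For one layer of clusters, Skinner and D'Arrigo (2011) and He (2018) remove the cluster parameter by conditioning on a sufficient statistic. He's inverse conditional probability weighting (ICPW) leaves the outcome model free. It needs such a statistic to exist, as it does for the logistic link, and it excludes clusters whose units all receive the same treatment. He leaves open efficient computation for large clusters and the extension to time-varying treatments. Other methods for one layer are given by Yang (2018), Arkhangelsky and Imbens (2019) and Ben-Michael et al. (2026).

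A second approach estimates the parameters and corrects the bias. Corrections of a fixed order (Hahn and Newey, 2004; Fernández-Val and Weidner, 2016; Bonhomme et al., 2024) require cluster sizes that grow like a power of $n$. For one layer of independent clusters, identified sets can shrink exponentially in the cluster size (Chernozhukov et al., 2013), and corrections of unbounded order have been constructed (Dhaene and Weidner, 2023; Beyhum et al., 2026). These constructions work one cluster at a time, which is impossible when clusters overlap. For a general first step with $d$ parameters, Cattaneo et al. (2019) allow $d=O(n^{1/2})$. For logistic weighting with sub-Gaussian covariates, Su et al. (2023) allow $d$ up to about $n^{2/3}$.

This paper shows that one number, the largest leverage $h$, controls all these settings. A single procedure makes the bias exponentially small in $1/h$, whatever the design. It gives root-$n$ inference with a number of parameters of order $n/\log n$, for example with well-connected crossed clusters of logarithmic size. Its error bound also holds when cluster sizes stay bounded. Each refit costs $O(\log n)$ least squares projections.

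The procedure is a multiplier bootstrap for estimating equations (Chatterjee and Bose, 2005) with complex multipliers. Imaginary noise has been used before to cancel Gaussian measurement error of known variance (Stefanski and Cook, 1995). Our multipliers require no knowledge of the error distribution. The proofs adapt the graph estimates of Mingo and Speicher (2012), resolvent barriers from sparsification (Batson et al., 2012; Reis and Rothvoss, 2020), and Gaussian smoothing as in Audibert and Catoni (2011). The lower bound is a standard moment matching argument; see Zeng et al. (2024) for a related bound with discrete covariates.

Section 2 gives the model and the key identity. Section 3 presents the estimator, its error bound and the lower bound. Section 4 treats inference, and Section 5 discusses limitations. All proofs are collected in the Supplementary Materials.

## 2 Basic Setup

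### 2.1 Data Structure and Estimand

Unit $j=1,\dots,n$ has covariates $X_j$, treatment $A_j$, potential outcomes $Y_j(a)$ and observed outcome $Y_j=Y_j(A_j)$. Clusters are arbitrary subsets of the units, and cluster $i$ has an unmeasured confounder $U_i$. The leading model is

$$P(A_j=1)=g\Big(X_j^T\beta+\sum_{i:\ j\in\text{cluster }i}U_i\Big).\tag{1}$$

Throughout, probabilities are conditional on the baseline covariates, memberships and confounders, so these may depend on each other in any way.

In general, unit $j$ has an index $\theta_j=Z_j\gamma_0\in\mathbb R^q$. The $q\times d$ matrix $Z_j$ is known, and $\gamma_0$ collects all slopes and confounders. Model (1) has $q=1$. Stack the $Z_j$ into a nonzero matrix $Z$. After dropping redundant columns and changing basis, we may assume

$$\sum_j Z_j^TZ_j=I_d .$$

The **leverage** $h$ is the largest diagonal entry of the hat matrix $ZZ^T$. Thus each row of $Z$ has squared length at most $h$, and $1/(nq)\le h\le1$.

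For one layer without covariates, $1/h$ is the smallest cluster size. For two crossed layers, regard clusters as vertices and units as edges. Then $h$ is the largest effective resistance of an edge. It is at most $2/(k\lambda_2)$, where $k$ is the smallest cluster size and $\lambda_2$ is the spectral gap of the normalized Laplacian (see Jochmans and Weidner, 2019).

From the data of unit $j$ we form an estimating function $\psi_j(t)\in\mathbb R^q$ and a weighted outcome $\phi_j(t)\in\mathbb R$, both functions of a trial index $t$. Write $\psi_j^0=E\psi_j$ and $\phi_j^0=E\phi_j$. The estimand is the average over all units,

$$\tau=\frac1n\sum_j\tau_j,\qquad \tau_j=\phi_j^0(\theta_j).$$

### 2.2 Assumptions and Treatment Models

Let $B,L,\kappa>0$ and $0<\rho\le1$ be known constants.

**Assumption 1 (Independence).** The pairs $(\psi_j,\phi_j)$ are independent across units.

**Assumption 2 (Positivity).** Every $\theta_j$ lies in $\Theta=[-B,B]^q$.

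**Assumption 3 (Analyticity).** The functions $\psi_j$ and $\phi_j$ extend holomorphically to $\{t\in\mathbb C^q:\operatorname{dist}(t,\Theta)<\rho\}$, where $|\psi_j|\le L$ and $|\phi_j|\le L$.

**Assumption 4 (Correct treatment model).** We have $\psi_j^0(\theta_j)=0$, and $v^T\nabla\psi_j^0(t)v\le-\kappa|v|^2$ for all $t\in\Theta$ and $v\in\mathbb R^q$.

The letters $c$ and $C$ denote positive constants that depend only on $(q,B,\rho,L,\kappa)$. They never depend on $n$, $d$ or $Z$.

The assumptions hold in the three examples below. In each, outcomes and indices are bounded. The link $g:\mathbb R\to(0,1)$ is real analytic with $g'>0$, as are the logistic, probit and complementary log-log links.

**Example 1 (Binary treatment).** Condition also on all potential outcomes, which may therefore be arbitrarily dependent. Suppose the treatments are then independent with $P(A_j=1)=g(\theta_j)$. Take

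$$\psi_j(t)=A_j-g(t),\qquad \phi_j(t)=\frac{A_jY_j}{g(t)}-\frac{(1-A_j)Y_j}{1-g(t)} .$$

Then $\tau=n^{-1}\sum_j\{Y_j(1)-Y_j(0)\}$.

**Example 2 (Multiple treatments).** Let $g_0,\dots,g_q$ be multinomial logistic probabilities. The components of $\psi_j$ are $1\{A_j=a\}-g_a(t)$ for $a=1,\dots,q$. With $\phi_j=1\{A_j=a\}Y_j/g_a(t)$, the estimand is the mean of the $Y_j(a)$.

**Example 3 (Time-varying treatment).** Units have independent trajectories over a fixed number of periods, and treatment is sequentially ignorable given the confounders. In period $k$, treatment has probability $g(X_{jk}^T\theta_{jk})$. Here $X_{jk}$ is a bounded summary of the history, possibly affected by earlier treatments, and $E X_{jk}X_{jk}^T$ is uniformly positive definite. The index $\theta_j$ stacks the $\theta_{jk}$, so the confounders may change between periods. Let $\psi_j$ stack the vectors $X_{jk}\{A_{jk}-g(X_{jk}^Tt_k)\}$. Let $\phi_j$ be $Y_j$ times the usual product of inverse probability weights for a regime (Robins et al., 2000). Then $\tau$ is the mean outcome under that regime.

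### 2.3 A Theorem on Complex Multipliers

Let $\omega=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $(-\pi,\pi]$. Direct integration gives

$$E\omega=1,\qquad E\omega^k=0\quad(k\ge2),\qquad \operatorname{var}(\operatorname{Re}\omega)=1.\tag{2}$$

Let $\omega_1,\dots,\omega_n$ be independent copies of $\omega$, independent of the data.

**Theorem 1.** *Let $V_1,\dots,V_n$ be independent bounded random vectors, independent of the multipliers. For every polynomial $P$,*

$$E\,P(\omega_1V_1,\dots,\omega_nV_n)=E\,P(\omega_1EV_1,\dots,\omega_nEV_n).$$

See Supplement A for the proof.

*Remark 1.* If each $\psi_j$ is replaced by its mean, then $\gamma_0$ solves $\sum_j\omega_jZ_j^T\psi_j(Z_j\gamma)=0$ for all values of the multipliers. So if the root were a polynomial in the weighted data, every polynomial function of it would be exactly unbiased. The root is not a polynomial, and it need not exist or be unique. For fixed $h$, it can behave badly at a positive fraction of the units. The main task is to show that these defects cost only $e^{-c/h}$, however the design links the units.

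## 3 Proposed Methodology

### 3.1 Complex Multiplier Weighted (CMW) Estimator

Let $\Pi$ be the nearest-point projection onto the convex set $D=\{t\in\mathbb C^q:\operatorname{dist}(t,\Theta)\le\rho_0\}$. For $\gamma\in\mathbb C^d$ define

$$F_j(t)=\omega_j\psi_j(\Pi t)-\lambda(t-\Pi t),\qquad \Psi(\gamma)=\sum_jZ_j^TF_j(Z_j\gamma).$$

We use the following constants, which are not optimized:

$$L_1=\frac{48L}{\rho^2},\quad \rho_0=\min\Big\{\frac\rho2,\frac{\kappa}{2L_1}\Big\},\quad \lambda=\frac{L_1^2}{\kappa}+\frac\kappa4+12L_1,\quad \Lambda=L_1+\lambda,\quad \alpha=\frac{\kappa}{128\Lambda^2}.$$

**Algorithm 1 (CMW estimator for $\tau$).**

1. Draw $\omega_1,\dots,\omega_n$.
2. Start from $\gamma=0$ and repeat $\gamma\leftarrow\gamma+\alpha\Psi(\gamma)$ a total of $S$ times. Call the result $\hat\gamma$.
3. Compute $\hat\tau_\omega=\operatorname{Re}\,n^{-1}\sum_j\omega_j\phi_j(\Pi Z_j\hat\gamma)$.
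4. Run steps 1–3 independently $M$ times, giving $\hat\tau_1,\dots,\hat\tau_M$. Return their average $\hat\tau$.

In Example 1, $\hat\tau$ is a weighted sum of the outcomes, with real weights computed without looking at the outcomes.

There is an informal link with ICPW. Take one cluster with $n_i$ units, $T_i\ge1$ of them treated, and no covariates. Without clipping, the root satisfies $g(\hat\theta)=\sum_j\omega_jA_j/\sum_j\omega_j$. The treated weights $\omega_j/g(\hat\theta)$ then add up to $\sum_j\omega_j$, which has mean $n_i$. This is $n_i/T_i$ per treated unit, the ICPW weight.

### 3.2 Robustness of the CMW Estimator

**Theorem 2.** *Under Assumptions 1–4, for every $n$, every design $Z$ and all $M,S\ge1$,*

$$|E\hat\tau-\tau|\le C\big(e^{-c/h}+e^{-cS}\big),\qquad E(\hat\tau-\tau)^2\le C\Big(\frac1n+e^{-c/h}+e^{-cS}\Big).$$

See Supplement B for the proof.

*Remark 2.* Taking $S$ of order $\log n$ makes the last term negligible. The bounds are conditional on the confounders, so they hold under any dependence of the confounders on the covariates or outcomes. The design enters only through $h$. For comparison, the bias of weights fitted by maximum likelihood can be of order $h$.

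### 3.3 Optimality of the CMW Estimator

Consider Example 1 with a fixed link. Let $\mathcal R(Z)$ be the minimax mean squared error for $\tau$ over all $\gamma_0$ with $|\theta_j|\le B$ and all potential outcomes in $[-1,1]$. Here constants depend on $g$ and $B$.

**Theorem 3.** *(i) Suppose the column space of $Z$ contains the indicators of a partition of the units into clusters of size at most $k$. Then $\mathcal R(Z)\ge c(n^{-1}+e^{-Ck})$.*

*(ii) For $1/n\le h\le1$,*

$$c\Big(\frac1n+e^{-C/h}\Big)\le\sup_{Z\text{ with leverage}\,\le h}\mathcal R(Z)\le C\Big(\frac1n+e^{-c/h}\Big).$$

See Supplement C for the proof.

*Remark 3.* Root-$n$ estimation is possible for every design when $h\log n$ is below a constant. It fails for some designs when $h\log n$ exceeds a larger constant. Up to constants, including the one in the exponent, no arrangement of clusters and covariates is harder than a single layer with the same leverage. Part (i) also shows that the effect over all units cannot be estimated consistently with bounded cluster sizes. ICPW avoids this limit by excluding some clusters, which changes the estimand.

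## 4 Asymptotic Properties

Define

$$J=-\sum_jZ_j^T\nabla\psi_j^0(\theta_j)Z_j,\qquad b=\sum_jZ_j^T\nabla\phi_j^0(\theta_j),$$

$$\ell_j=\phi_j(\theta_j)-\tau_j+b^TJ^{-1}Z_j^T\psi_j(\theta_j),\qquad \sigma_n^2=\frac1n\sum_jE\ell_j^2 .$$

The $\ell_j$ are independent with mean zero. Since $\|J^{-1}\|\le1/\kappa$ and $|b|\le C\sqrt n$, we have $\sigma_n^2\le C$ and $|\ell_j|\le C\sqrt{nh}$.

The replicates of Algorithm 1 also provide a standard error. Let $w_m$ be the average of $\operatorname{Re}\omega_j$ over the units in replicate $m$, and put

$$\hat\sigma^2=\frac nM\sum_{m=1}^M(\hat\tau_m-w_m\hat\tau)^2 .$$

**Theorem 4 (Asymptotic normality).** *There is a constant $C_*$ with the following property. Let $n\to\infty$ and $M\to\infty$ under Assumptions 1–4, with $\min(1/h,S)\ge C_*\log n$ and $\liminf\sigma_n>0$. Then*

$$\sqrt n(\hat\tau-\tau)/\sigma_n\to N(0,1)\ \text{ in distribution},\qquad \hat\sigma^2=\sigma_n^2+\frac1n\sum_j(\tau_j-\tau)^2+o_p(1).$$

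*Hence Wald intervals with standard error $\hat\sigma/\sqrt n$ have at least their nominal coverage in the limit.*

See Supplement D for the proof.

*Remark 4.* In Example 1 with the logistic link, write $p_j=g(\theta_j)$. Substitution gives

$$\sigma_n^2=\min_{\delta\in\mathbb R^d}\frac1n\sum_jp_j(1-p_j)\Big\{\frac{Y_j(1)}{p_j}+\frac{Y_j(0)}{1-p_j}-Z_j\delta\Big\}^2 .$$

The value at $\delta=0$ is the scaled variance of weighting by the true propensity scores. So CMW is asymptotically at least as precise as the inverse probability weighted estimator that knows $\beta$ and every $U_i$.

## 5 Discussion

Weighting can remove unmeasured cluster-level confounding without a sufficient statistic. An analytic treatment model and small leverage are enough. Example 3 and Algorithm 1 address the two directions left open by He (2018), by replacing the conditional probabilities with weights that are easier to compute.

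Several limitations remain. The treatment model must be correct, and the weights can be negative. The constants in the exponents of Theorem 3 do not match, and special designs may allow root-$n$ estimation at larger leverage. The bound uses the largest leverage, so it is pessimistic when only a few clusters are small. The results are theoretical, and practical tuning has not been studied.

---

# Supplementary Materials

## A Proof of Theorem 1

It is enough to treat a monomial. Its expectation is a product over units. A factor of degree $k$ in the coordinates of $\omega_jV_j$ contains $\omega_j^k$. By (2), its expectation is one for $k=0$, a coordinate of $EV_j$ for $k=1$, and zero for $k\ge2$. None of these values changes when $V_j$ is replaced by $EV_j$. ∎

## B Proof of Theorem 2

We first construct a polynomial that nearly solves $\Psi=0$ (B.1–B.3). We then show that the algorithm ends near it (B.4–B.5).

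Since $|\hat\tau|\le2L$, we may assume that $h$ is below a sufficiently small constant. Write $\langle u,v\rangle=\operatorname{Re}(u^*v)$, and let $\|\cdot\|_p$ be the $L^p$ norm. By Cauchy's estimates, the first and second derivatives of $\psi_j^0$, $\omega_j\psi_j$ and their difference have norm at most $L_1$ on $D$. Hence $F_j$ and $\Psi$ are $\Lambda$-Lipschitz, and

$$\langle v,\nabla\psi_j^0(t)v\rangle\le-\tfrac\kappa2|v|^2\qquad(t\in D,\ v\in\mathbb C^q).\tag{3}$$

### B.1 Sums indexed by graphs

Let $z_{ja}$ be real vectors with $|z_{ja}|^2\le h'$ and $\sum_jz_{ja}z_{ja}^T\preceq I$ for each label $a$. Consider a connected multigraph, with loops allowed and a distinguished vertex $o$, carrying the following data.

- Each edge $e$ has a real matrix $G_e$.
- Each edge end at $o$ has a fixed real vector $u$. Every other edge end has a label $a$.
- Each vertex $v\ne o$ has complex coefficients $c_{vj}$ with $|c_{vj}|\le c_v$.

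Assign a unit $j(v)$ to every $v\ne o$. An end at $v$ with label $a$ then receives the vector $z_{j(v)a}$. Each edge contributes the bilinear form $G_e$ evaluated at its two end vectors, taken in a fixed order. The *value* of the graph is the sum, over all assignments, of $\prod_vc_{v,j(v)}$ times the product of the edge contributions.

**Lemma 1.** *If the graph has no bridge, its value has modulus at most*

$$\prod_{\text{ends at }o}|u|\ \prod_e\|G_e\|\ \prod_{v\ne o}c_v\,(h')^{(\deg v-2)/2}.$$

*Proof.* Decompose the graph into blocks, counting each loop as a block. Suppose first that there is one block. The case of a loop is immediate. Otherwise choose an edge $ot$. In a graph without cut vertices, the vertices can be ordered with $o$ first, $t$ last, and every other vertex adjacent to both an earlier and a later one (Lempel et al., 1967). Direct the chosen edge from $t$ to $o$, and all other edges forward. Each $v\ne o$ then has $r_-\ge1$ incoming and $r_+\ge1$ outgoing edges.

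Let $z_j^-$ and $z_j^+$ be the tensor products of the vectors at the incoming and outgoing ends of $v$ when $j(v)=j$. Bounding all but one tensor factor by $h'I$ gives

$$\sum_jz_j^\pm(z_j^\pm)^T\preceq(h')^{r_\pm-1}I .$$

By Cauchy–Schwarz, the operator $\sum_jc_{vj}z_j^+(z_j^-)^T$ has norm at most $c_v(h')^{(\deg v-2)/2}$.

To compute the value, start with the tensor product of the vectors on the edges leaving $o$. Visit the other vertices in order. At each, apply the incoming edge matrices or their transposes, and then the vertex operator, to the corresponding tensor factors. Only the chosen edge remains at the end, and we pair it with its vector at $o$. Multiplying the norms proves the bound.

If there are several blocks, take one that meets the rest of the graph in a single vertex $w$ and does not contain $o$ unless $w=o$. If $w=o$, the value factorizes. Otherwise fix $j(w)$ and apply the one-block bound with $w$ distinguished. Each end of the block at $w$ contributes at most $\sqrt{h'}$. Absorb the value of the block into $c_{w,j(w)}$, delete the block, and use induction. ∎

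### B.2 A formal power series

Put $\tilde Z_j=\operatorname{diag}(Z_j,n^{-1/2})$, so that $\sum_j\tilde Z_j^T\tilde Z_j=I$. Its rows $z_{ja}^T$, $a\le q+1$, satisfy the conditions of B.1 with $h'=qh$. Define

$$\chi_j(v)=\big(\psi_j(\theta_j+v),\ \phi_j(\theta_j+v)-\tau_j\big),\qquad \chi_j^0=E\chi_j,\qquad \xi_j=\omega_j\chi_j-\chi_j^0 .$$

Then $\chi_j^0(0)=0$, and the $\xi_j$ are independent with mean zero. We seek a formal series $(x,y)=\sum_{k\ge1}s^k(x^{(k)},y^{(k)})$, with coefficients in $\mathbb C^d\times\mathbb C$, such that

$$\sum_j\tilde Z_j^T\{\chi_j^0(Z_jx)+s\,\xi_j(Z_jx)\}=(0,y).\tag{4}$$

Let $R_j$ be $\chi_j^0$ minus its linear Taylor term. Let $G$ be the inverse of the map $(x,y)\mapsto(Jx,\ y-n^{-1/2}b^Tx)$, so that $\|G\|\le C$. Then (4) reads

$$(x,y)=G\sum_j\tilde Z_j^T\{R_j(Z_jx)+s\,\xi_j(Z_jx)\}.\tag{5}$$

This determines the coefficients recursively. In particular, $y^{(1)}=n^{-1/2}\sum_j\omega_j\ell_j$.

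**Lemma 2.** *All coefficients have mean zero. There is a constant $C_0$ such that, for even $p\ge2$ with $pkh\le1$,*

$$\|y^{(k)}\|_p\le h^{-1/2}(C_0pkh)^{k/2},\qquad \big\||Z_jx^{(k)}|\big\|_p\le(C_0pkh)^{k/2}.$$

*Proof. Step 1: expansion in trees.* For $f=R_j$ or $\xi_j$, write

$$f[a;a_1,\dots,a_r]=\partial_{a_1}\cdots\partial_{a_r}f_a(0)/r!.$$

By Cauchy's estimates, its modulus is at most $C^{r+1}$.

Consider ordered rooted trees with two kinds of vertices. A *random* vertex has any number of children, and a *fixed* vertex has at least two. A vertex with $r$ children carries labels $(a;a_1,\dots,a_r)$. If the root of $T$ has subtrees $T_1,\dots,T_r$, define

$$x_T=G\sum_jf_j[a;a_1,\dots,a_r]\,z_{ja}\prod_{l=1}^r z_{ja_l}^Tx_{T_l},$$

where $f_j=\xi_j$ for a random root and $f_j=R_j$ for a fixed root.

By (5), $(x^{(k)},y^{(k)})$ is the sum of $x_T$ over trees with $k$ random vertices. All leaves are random, so such a tree has at most $2k$ vertices. There are therefore at most $C^k$ of them.

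Each $x_T$ is a polynomial in the Taylor coefficients of the $\omega_j\chi_j$. Replacing $\chi_j$ by $\chi_j^0$ turns every leaf coefficient into a coordinate of $\omega_j\chi_j^0(0)=0$. By Theorem 1,

$$Ex_T=0\quad\text{for every tree }T.\tag{6}$$

It remains to prove, for every real unit vector $u$ and with $N=pk$, that

$$E|u^Tx_T|^p\le h^{-p/2}(CNh)^{N/2}.\tag{7}$$

Both bounds in the lemma then follow by summing over trees, since rows of $Z_j$ have length at most $\sqrt h$.

*Step 2: cumulants.* Take $p$ copies of $T$, conjugate the coefficients in half of them, and join their roots to a new vertex $o$ whose ends carry $u$. With $G$ on every edge, the resulting tree has value $|u^Tx_T|^p$ and $N$ random vertices.

Apply the moment–cumulant formula to the product of the $N$ random coefficients. This gives $E|u^Tx_T|^p=\sum_{\mathcal P}W(\mathcal P)$, a sum over partitions of the random vertices into cells. The cumulant of a cell vanishes if the cell is a singleton, or if its vertices are not all assigned the same unit. So $W(\mathcal P)$ is the value of the graph obtained by merging each cell into one vertex, whose coefficient is the cumulant.

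*Step 3: removing bridges.* Let $T_v$ be the subtree rooted at $v\ne o$. Call $v$ *closed* if the random vertices of $T_v$ form a union of cells.

Fix a nonempty set $\mathcal V$ of vertices other than $o$, and sum $W(\mathcal P)$ over the partitions for which all vertices in $\mathcal V$ are closed. Choose $v\in\mathcal V$ with no proper descendant in $\mathcal V$. The partition inside $T_v$ is then unrestricted, and it does not affect the other constraints. Summing over that partition and over the assignments inside $T_v$ produces $Ex_{T_v}$ or its conjugate. By (6), the sum is zero.

By inclusion–exclusion, we may keep only partitions with no closed vertex. Their merged graphs have no bridge. Indeed, deleting the edge above $v$ splits the tree into two connected parts, and some cell meets both.

*Step 4: counting.* Suppose $\mathcal P$ has $\nu\le N/2$ cells, and the joined tree has $V\le2N$ vertices besides $o$. The merged graph has $V-N+\nu$ vertices besides $o$, with total degree $2V-p$. Hence

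$$\sum_{v\ne o}(\deg v-2)/2=N-\nu-p/2 .$$

A joint cumulant of $r$ variables bounded by one has modulus at most the number of ordered partitions of an $r$-set, which is at most $2^rr!$. Lemma 1 therefore gives

$$|W(\mathcal P)|\le C^Nh^{N-\nu-p/2}\prod_{I\in\mathcal P}|I|!\,.$$

Over all partitions with $\nu$ cells, the last product sums to $\binom{N-1}{\nu-1}N!/\nu!\le2^NN^{N-\nu}$. Thus

$$E|u^Tx_T|^p\le C^Nh^{-p/2}\sum_{\nu\le N/2}(Nh)^{N-\nu}.$$

Since $Nh\le1$, this proves (7). ∎

### B.3 An approximate root

Set

$$\eta=\min\Big\{\frac{\rho_0}2,\frac{\kappa\rho_0}{128\Lambda}\Big\},\qquad c_0=\min\Big\{\frac14,\frac{\eta^2}{1024C_0}\Big\},\qquad K=\lfloor c_0/h\rfloor\ge1,$$

$$\gamma^\circ=\gamma_0+\sum_{k\le K}x^{(k)},\qquad y^\circ=\sum_{k\le K}y^{(k)},\qquad \delta_j=\max_{k\le K}|Z_jx^{(k)}|^{1/k}.$$

Call unit $j$ *good* if $\delta_j\le\eta/4$, and *bad* otherwise.

**Lemma 3.** *Each unit is bad with probability at most $4^{-K}$, and good units satisfy $|Z_j\gamma^\circ-\theta_j|\le\eta$. Moreover, $E|\gamma^\circ|^2\le Cn$, $E|y^\circ-y^{(1)}|^2\le Ch$, and*

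$$E|\Psi(\gamma^\circ)|^2+E\Big|n^{-1/2}\sum_j\omega_j\{\phi_j(\Pi Z_j\gamma^\circ)-\tau_j\}-y^\circ\Big|^2\le Cn4^{-K}.\tag{8}$$

*Proof.* Put $\Xi_j=(4\delta_j/\eta)^K$, so that $j$ is bad exactly when $\Xi_j>1$. For $k\le K$, apply Lemma 2 with an even $p\in[2K/k,4K/k]$. This gives $E|Z_jx^{(k)}|^{2K/k}\le(\eta/16)^{2K}$. Hence $E\Xi_j^2\le K4^{-2K}\le4^{-K}$, which bounds the probability of being bad.

Let $e_j(s)=\sum_{k\le K}s^kZ_jx^{(k)}$. On the disc $|s|\le\min\{2,\eta/(2\delta_j)\}$ we have $|e_j(s)|\le\eta$. On that disc the function

$$s\mapsto\chi_j^0(e_j(s))+s\,\xi_j(e_j(s))$$

is holomorphic and bounded by $C$. Let $Q_j$ be the sum of its Taylor coefficients of orders $0,\dots,K$. By (4), $\sum_j\tilde Z_j^TQ_j=(0,y^\circ)$. We compare $Q_j$ with

$$Q_j'=\big(F_j(Z_j\gamma^\circ),\ \omega_j\{\phi_j(\Pi Z_j\gamma^\circ)-\tau_j\}\big).$$

If $j$ is good, the disc has radius 2 and $Q_j'$ is the value of the function at $s=1$. Cauchy's estimates give $|Q_j'-Q_j|\le C2^{-K}$.

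If $j$ is bad, the coefficient of order $k\le K$ is at most $C(2\delta_j/\eta)^k\le C2^{-k}\Xi_j$. Also $|e_j(1)|\le\Xi_j$. Thus $|Q_j|+|Q_j'|\le C\Xi_j$.

It follows that $E|Q_j'-Q_j|^2\le C4^{-K}$. The stacked matrix of the $\tilde Z_j$ has norm one, so (8) follows. The same bounds give $E|\gamma^\circ|^2=\sum_jE|\theta_j+e_j(1)|^2\le Cn$. Finally, Lemma 2 with $p=2$ gives

$$\|y^\circ-y^{(1)}\|_2\le h^{-1/2}\sum_{k=2}^K2C_0kh\,2^{-(k-2)}\le C\sqrt h.\qquad∎$$

### B.4 Stability

The next two lemmas hold for $h$ small in terms of their fixed parameters. Their constants may depend on those parameters.

**Lemma 4.** *Let $W_j$ be independent Hermitian $q\times q$ matrices with mean zero and norm at most $L_1$, and fix $\epsilon>0$. There is a random set $\mathcal B$ with $P(j\in\mathcal B)\le e^{-c/h}$ for every $j$ such that, always,*

$$\sum_{j\notin\mathcal B}Z_j^TW_jZ_j\preceq2\epsilon I .$$

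*Proof.* Put $L_2=L_1+\epsilon$, $t_*=2qh/\epsilon$ and $H_0=\epsilon I$. Process the units in order. Place $j$ in $\mathcal B$ if $\operatorname{tr}(Z_jH_{j-1}^{-1}Z_j^T)>t_*$, and set

$$H_j=H_{j-1}-Z_j^T\big(1\{j\notin\mathcal B\}W_j-\epsilon I\big)Z_j .$$

If $j\in\mathcal B$, then $H_j\succeq H_{j-1}$. Otherwise write $P=Z_jH_{j-1}^{-1}Z_j^T$ and $N=W_j-\epsilon I$. For small $h$ we have $\|P\|\|N\|\le t_*L_2\le1/2$, so $H_j$ stays positive definite. The inequality $H_n\succ0$ is the required matrix bound.

For $j\notin\mathcal B$, the Woodbury identity gives

$$H_j^{-1}=H_{j-1}^{-1}+H_{j-1}^{-1}Z_j^TN'Z_jH_{j-1}^{-1},\qquad N'=N(I-PN)^{-1}.$$

Here $N'$ is Hermitian, $\|N'\|\le2L_2$, and $\|N'-N\|\le2L_2^2t_*\le\epsilon/2$ for small $h$. Given the past, the mean of $N'$ is therefore at most $-\epsilon I/2$.

Fix a unit $l$ and let $t_j=\operatorname{tr}(Z_lH_j^{-1}Z_l^T)$, so that $t_0\le t_*/2$. Steps with $j\in\mathcal B$ do not increase $t_j$. At any other step with $t_{j-1}\le t_*$, put

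$$a=\|Z_jH_{j-1}^{-1}Z_l^T\|_F^2\le\operatorname{tr}(P)\,t_{j-1}\le t_*^2 .$$

The increment $t_j-t_{j-1}$ has modulus at most $2L_2a$ and conditional mean at most $-\epsilon a/2$. Take $\mu=\epsilon/(8L_2^2t_*^2)$. Using $e^u\le1+u+u^2$ for $|u|\le1$,

$$E\big(e^{\mu(t_j-t_{j-1})}\mid\text{past}\big)\le1-\mu\epsilon a/2+4\mu^2L_2^2a^2\le1 .$$

So $e^{\mu t_j}$, stopped when $t_j$ first exceeds $t_*$, is a supermartingale. Hence $P(l\in\mathcal B)\le e^{-\mu t_*/2}=e^{-c/h}$. ∎

**Lemma 5.** *Let $f_j:\mathbb C^q\to\mathbb R$ be independent random functions with mean zero. Suppose they are bounded by $L_3$, are $L_3$-Lipschitz, and vanish on $\{|v|\le\eta_1\}$ for some $\eta_1>0$. For fixed $\epsilon>0$,*

$$E\sup_{x\in\mathbb C^d}\Big\{\sum_jf_j(Z_jx)-\epsilon|x|^2\Big\}\le Cne^{-c/h}.$$

*Proof.* Take $\mu=\epsilon\eta_1^2/(8L_3^2)$ and define

$$\Phi(x)=\sum_j\Big[f_j(Z_jx)-\tfrac12\mu L_3^2\,1\{|Z_jx|>\eta_1\}\Big].$$

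By Hoeffding's lemma, $Ee^{\mu\Phi(x)}\le1$ for each $x$. Let $\Gamma$ be an independent centered Gaussian vector in $\mathbb C^d=\mathbb R^{2d}$ with covariance $I/(\mu\epsilon)$. By Jensen's inequality, $\Delta_0=\mu^{-1}\log E_\Gamma e^{\mu\Phi(\Gamma)}$ has mean at most zero.

The relative entropy of $x+\Gamma$ with respect to $\Gamma$ is $\mu\epsilon|x|^2/2$. The Gibbs variational inequality gives, for all $x$ at once,

$$E_\Gamma\Phi(x+\Gamma)\le\Delta_0+\epsilon|x|^2/2 .$$

Compare $f_j(Z_jx)$ with the $j$th term of the left side. If $|Z_jx|\le\eta_1/2$, they differ by at most $CP(|Z_j\Gamma|>\eta_1/2)\le Ce^{-c/h}$. Otherwise, for small $h$, they differ by at most

$$L_3E|Z_j\Gamma|+\mu L_3^2/2\le C\sqrt h+\epsilon\eta_1^2/16\le\epsilon|Z_jx|^2/2 .$$

Summing over $j$ bounds the supremum by $\Delta_0+Cne^{-c/h}$. ∎

**Lemma 6.** *There is a random variable $\Delta\ge0$ with $E\Delta\le Cne^{-c/h}$ such that, for all $x\in\mathbb C^d$,*

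$$\langle x,\Psi(\gamma^\circ+x)-\Psi(\gamma^\circ)\rangle\le-\tfrac{\kappa}{32}|x|^2+\Delta .$$

*Proof. Step 1: the mean part at $\gamma_0$.* Let $d_D$ be the diameter of $D$, and let $F_j^0=EF_j$. For $v\in\mathbb C^q$, write $v'=\Pi(\theta_j+v)-\theta_j$ and $v''=v-v'$. The projection inequality gives $\langle v',v''\rangle\ge0$. Also $|v''|\ge|v|/2$ when $|v|\ge2d_D$. By (3) and the choice of $\lambda$,

$$\begin{aligned}\langle v,F_j^0(\theta_j+v)-F_j^0(\theta_j)\rangle&\le-\tfrac\kappa2|v'|^2+L_1|v'||v''|-\lambda|v''|^2\\&\le-\tfrac\kappa8|v|^2-3L_1|v|^21\{|v|\ge2d_D\}.\end{aligned}$$

*Step 2: the random part at $\gamma_0$.* Let $\zeta_j=F_j-F_j^0$, and let $W_j$ be the Hermitian part of $\nabla\zeta_j(\theta_j)$. Write

$$\langle v,\zeta_j(\theta_j+v)-\zeta_j(\theta_j)\rangle=v^*W_jv+r_j(v).$$

Both terms have mean zero. We have $|r_j(v)|\le2L_1|v|^2$ for all $v$, and $|r_j(v)|\le L_1|v|^3$ for $|v|\le\rho_0$.

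Take $\epsilon=\kappa/64$ and $\eta_1=\frac12\min(\rho_0,\epsilon/L_1)$. Let $f_j$ be $r_j$ times a fixed Lipschitz cutoff with values in $[0,1]$. The cutoff equals one for $2\eta_1\le|v|\le2d_D$, and zero for $|v|\le\eta_1$ or $|v|\ge3d_D$. Lemma 5 applies to the $f_j$, and

$$r_j(v)-f_j(v)\le\epsilon|v|^2+2L_1|v|^21\{|v|\ge2d_D\}.$$

Apply Lemma 4 to the $W_j$. For $j\in\mathcal B$, use

$$v^*W_jv\le4L_1d_D^2+L_1|v|^21\{|v|\ge2d_D\}.$$

Now set $v=Z_jx$, sum over $j$ and add Step 1. The terms with indicators cancel. Since $\sum_j|Z_jx|^2=|x|^2$ and $-\kappa/8+4\epsilon=-\kappa/16$,

$$\langle x,\Psi(\gamma_0+x)-\Psi(\gamma_0)\rangle\le-\tfrac\kappa{16}|x|^2+\Delta_1\tag{9}$$

for all $x$, where $\Delta_1\ge0$ and $E\Delta_1\le Cne^{-c/h}$.

*Step 3: moving the center to $\gamma^\circ$.* Consider

$$D_j(v)=\{F_j(Z_j\gamma^\circ+v)-F_j(Z_j\gamma^\circ)\}-\{F_j(\theta_j+v)-F_j(\theta_j)\}.$$

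Suppose $j$ is good. For $|v|\le\rho_0/2$, the second derivative bound gives $|D_j(v)|\le L_1\eta|v|$. For larger $v$, the Lipschitz bound gives $|D_j(v)|\le2\Lambda\eta\le4\Lambda\eta|v|/\rho_0$. In both cases $|D_j(v)|\le\kappa|v|/32$.

Suppose $j$ is bad. Since $F_j(t)+\lambda t$ is bounded, $|D_j(v)|\le C$. Thus $\langle v,D_j(v)\rangle\le\kappa|v|^2/32+C$.

Adding these bounds to (9) proves the lemma with $\Delta=\Delta_1+C\,\#\{\text{bad units}\}$. ∎

### B.5 Conclusion

Let $\Delta'=\Delta+|\Psi(\gamma^\circ)|^2$. By Lemmas 3 and 6, $E\Delta'\le Cne^{-c/h}$. For an iterate $\gamma=\gamma^\circ+x$,

$$\langle x,\Psi(\gamma)\rangle\le-\tfrac\kappa{64}|x|^2+C\Delta',\qquad |\Psi(\gamma)|^2\le2\Lambda^2|x|^2+2\Delta'.$$

By the choice of $\alpha$,

$$|x+\alpha\Psi(\gamma)|^2\le(1-\alpha\kappa/64)|x|^2+C\Delta'.$$

Put $\varepsilon=e^{-c/h}+e^{-cS}$. Iterating from $\gamma=0$ and using $E|\gamma^\circ|^2\le Cn$ gives $E|\hat\gamma-\gamma^\circ|^2\le Cn\varepsilon$.

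Replacing $\hat\gamma$ by $\gamma^\circ$ changes $\hat\tau_\omega$ by at most $Cn^{-1/2}|\hat\gamma-\gamma^\circ|$. Together with (8), this yields

$$E\Big\{\hat\tau_\omega-\frac1n\sum_j(\operatorname{Re}\omega_j)\tau_j-n^{-1/2}\operatorname{Re}y^\circ\Big\}^2\le C\varepsilon .$$

Since $Ey^\circ=0$ and $E\omega_j=1$, the bias is at most $C\sqrt\varepsilon$. This is the first claim, after halving $c$. Replacing $y^\circ$ by $y^{(1)}$ and using Lemma 3 gives

$$\hat\tau_\omega=\frac1n\sum_j(\operatorname{Re}\omega_j)(\tau_j+\ell_j)+r_\omega,\qquad Er_\omega^2\le C\Big(\frac hn+\varepsilon\Big).\tag{10}$$

The leading term has mean $\tau$ and variance at most $C/n$. Averaging over replicates does not increase the mean squared error. ∎

## C Proof of Theorem 3

(i) Set $Y_j(0)=0$ throughout. First take $\gamma_0=0$, and let the $Y_j(1)$ be independent Bernoulli$(1/2)$ variables. The data carry no information on $Y_j(1)$ for untreated units. The Bayes risk is therefore $\{1-g(0)\}/(4n)$, so $\mathcal R(Z)\ge c/n$.

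Next let $\pi_l=g(-B)+l\delta$ for $l=0,\dots,k+1$, where $\delta=\{g(B)-g(-B)\}/(k+1)$. Define two distributions that put mass $2^{-k}\binom{k+1}{l}$ at $\pi_l$, one using even $l$ and the other odd $l$. A finite difference of order $k+1$ annihilates polynomials of degree at most $k$, so their first $k$ moments agree.

Under either distribution, draw a propensity score $\pi$ independently for each cluster. Given $\pi$, draw the $Y_j(1)$ in that cluster as independent Bernoulli$(\pi_0/\pi)$ variables. The pair $(A_j,Y_j)$ then equals $(0,0)$, $(1,0)$ and $(1,1)$ with probabilities $1-\pi$, $\pi-\pi_0$ and $\pi_0$.

Every probability for the data of a cluster is thus a polynomial in $\pi$ of degree at most $k$. So the data have the same law under the two priors. The prior means of $\tau$ equal $\pi_0E(1/\pi)$, and they differ by

$$\pi_02^{-k}\Big|\sum_l(-1)^l\binom{k+1}{l}\frac1{\pi_l}\Big|=\frac{\pi_02^{-k}(k+1)!\,\delta^{k+1}}{\prod_l\pi_l}\ge e^{-Ck}.$$

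An estimator with maximal risk $R$ has the same mean under both priors, and that mean lies within $\sqrt R$ of each prior mean of $\tau$. Hence $R\ge e^{-2Ck}/4$. Combining the two bounds proves (i).

(ii) The upper bound follows from Theorem 2. For the lower bound, partition the units into clusters with sizes between $\lceil1/h\rceil$ and $2\lceil1/h\rceil$. The design of their indicators has leverage at most $h$, and (i) applies. ∎

## D Proof of Theorem 4

Choose $C_*$ so that $n\varepsilon\to0$ in (10). The assumptions also give $h\to0$. Let $w_{mj}$ be the real part of the $j$th multiplier in replicate $m$, let $r_m$ be the remainder in (10), and put $\bar\ell=n^{-1}\sum_j\ell_j$. The $w_{mj}$ are independent with mean one and variance one. Averaging (10) gives

$$nE(\hat\tau-\tau-\bar\ell)^2\le C(M^{-1}+h+n\varepsilon)\to0.\tag{11}$$

Since $|\ell_j|\le C\sqrt{nh}=o(\sqrt n)$, Lindeberg's condition holds. This proves asymptotic normality.

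For the variance estimator, put $k_j=\tau_j-\tau+\ell_j$ and $N_m=n^{-1/2}\sum_j(w_{mj}-1)k_j$. By (10),

$$\sqrt n(\hat\tau_m-w_m\hat\tau)=N_m+\sqrt n\{r_m-(\hat\tau-\tau-\bar\ell)-(w_m-1)(\hat\tau-\tau)\}.$$

The mean square over $m$ of the second term is $o_p(1)$. This follows from (10), (11), the identity $E(w_m-1)^2=1/n$ and the consistency of $\hat\tau$.

Given the data, the $N_m$ are independent and centered, with variance $v_n=n^{-1}\sum_jk_j^2$ and fourth moment at most $Cv_n^2$. Hence $M^{-1}\sum_mN_m^2=v_n\{1+o_p(1)\}$. Finally, $\operatorname{var}(v_n)\le Ch\to0$ and

$$Ev_n=\sigma_n^2+\frac1n\sum_j(\tau_j-\tau)^2\le C .$$

Therefore $\hat\sigma^2=Ev_n+o_p(1)$. Since $Ev_n\ge\sigma_n^2$, the coverage statement follows. ∎
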